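\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Cmod}{\mathcal{C}_{\mathrm{mod}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hb}{\bar h}
\newcommand{\Ib}{\bar I}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{\textbf{Generalized Degrees of Freedom Region of the Symmetric $K$-User Interference Channel with a Signal Cognitive Relay, Outside One Critical Segment}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay that knows the transmit signals, but not the codebooks, helps $K$ source--destination pairs over a symmetric single-antenna Gaussian interference channel. Chaaban and Sezgin studied the generalized degrees of freedom (GDOF) of this network for two users and a linear relay. We allow a nonlinear relay and determine the whole GDOF region for every $K\ge2$ and arbitrary complex gains, except on one segment of exponents. On that segment the direct gain, the cross gain and their difference have the same exponent, and the relay gain has a smaller one. A fixed memoryless modulo map at the relay achieves the region, and the converse holds even if the relay knows all messages. When the first three exponents are not all equal, the gap between our bounds stays bounded as the signal-to-noise ratio grows. On the excluded segment, for a fixed ratio of cross to direct gain, the formula holds for almost every ratio. For $K\ge3$ it fails there for every rational ratio other than $0$ and $1$.
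\end{abstract}

\section{Introduction}

A relay that knows in advance what the sources of an interference channel (IC) will send can cancel interference over the air. Early rate regions for the IC with a cognitive relay are due to Sahin and Erkip \cite{SahErk} and Sridharan et al.\ \cite{Sri}. Two kinds of knowledge are distinguished in \cite{SahErk2}. A message cognitive relay has the messages, whereas a signal cognitive relay has only the transmit signals.

Chaaban and Sezgin \cite{CS10} analyzed the symmetric two-user IC with a signal cognitive relay (IC-SCR) in terms of the generalized degrees of freedom (GDOF) of Etkin, Tse and Wang \cite{ETW}. Their relay sends a linear combination of the two current symbols. They give the per-user GDOF as a function of the exponents $\alpha$ and $\beta$ of the cross and relay links, and propose the message cognitive case as further work.

For two users and a message cognitive relay, general bounds were derived by Rini et al.\ \cite{RTDG}. The result closest to ours is that of Dytso, Rini, Devroye and Tuninetti \cite{DRDT}. They approximate the capacity region of the symmetric channel in several regimes and leave $1/2<\alpha<1$, $\beta<\alpha$ open. For more users, \cite{CS12} treats the ordinary degrees of freedom, with time-varying gains or with three users. Related cognitive networks are surveyed in \cite{MTD15}.

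More is known about the symmetric $K$-user IC without a relay. Jafar and Vishwanath \cite{JV} found its per-user GDOF along gain ratios that are powers of an integer. Ordentlich, Erez and Nazer \cite{OEN} approximated its sum capacity outside an outage set of gains. Chaaban and Sezgin \cite{CS16} approximated its capacity region under strong interference with no outage set.

Here we find the GDOF region of the symmetric $K$-user IC-SCR for every family of complex gains whose exponents lie off one critical segment. To our knowledge, this region was not known for $K\ge3$ with either kind of relay. The result has three further consequences off that segment. Knowing the messages gives the relay no more GDOF than knowing the current sum of the transmit symbols. The values of \cite{CS10} are strictly exceeded in three regimes by a relay that has no additional knowledge. The singularity at $\alpha=1$ found in \cite{JV} is described by one more exponent, that of the difference between the direct and cross gains. We also show that, for $K\ge3$, the exponents do not determine the GDOF on the critical segment.

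The proofs build on several known ideas. The converse uses the genie method of \cite{ETW}, with the genie's noise raised to the strength of the relay link, and the chain-rule sum bound of \cite{MTD14}. The scheme follows the deterministic viewpoint of \cite{ADT}. It uses guarded and repeated digits as in \cite{JV}, layered alignment as in \cite{CS16}, and neutralization of the weak signal parts as in \cite{DRDT}. Modulo relay maps appear for the single-user relay channel in \cite{YKS}.

Section \ref{Model} describes the channel and Section \ref{Summary} states the results. Upper bounds follow in Section \ref{Converse}, the scheme in Section \ref{Ach}, and closing remarks in Section \ref{Conc}.

\section{System Model}
\label{Model}

There are $K\ge2$ sources with independent uniform messages $W_1,\dots,W_K$. Receiver $k$ wants $W_k$ and observes
\begin{equation}
\label{channel}
Y_k=h_dX_k+h_c\sum_{j\ne k}X_j+h_rX_r+Z_k .
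\end{equation}
The gains are fixed complex numbers known to all nodes, and $h_d\ne0$. The noises are $\mathcal{CN}(0,1)$, independent across receivers and time. The transmit power is absorbed into the gains, so each source and the relay have average power at most $1$. We write $h_\Delta=h_d-h_c$. Logarithms are to base $2$.

We bound the IC-SCR by two extreme relays. Let $\cC$ be the capacity region when the relay's codeword is an arbitrary function of all messages. Let $\Cmod$ be the capacity region when the relay is fixed to the symbol-by-symbol map
\begin{equation}
\label{relay}
X_r=\frac1\mu\sum_{j=1}^KX_j-\Big\lfloor\frac1\mu\sum_{j=1}^KX_j\Big\rceil,
\qquad \mu=\frac{1}{2K\max\{1,|h_d|,|h_c|\}} .
\end{equation}
Here $\lfloor\cdot\rceil$ rounds the real and imaginary parts to the nearest integer, so $|X_r|<1$. This map uses neither codebooks nor look-ahead. The capacity region of the IC-SCR with unrestricted relay processing therefore lies between $\Cmod$ and $\cC$. All our results hold for both.

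\section{Main Result}
\label{Summary}

For $x\in\{d,c,r,\Delta\}$, the \emph{level} of $h_x$ is $n_x=\log\max\{1,|h_x|^2\}$. Put
\begin{align*}
u&=\max\{n_d,n_r\}, & t&=\max\{n_d,n_c,n_r\},\\
p&=\big(n_\Delta-(n_c-n_r)^+\big)^+, & \eta&=\max\{p,n_c,n_r\}.
\end{align*}
Let $\cP=\cP(n_d,n_c,n_r,n_\Delta)$ be the set of $R\in\mathbb{R}_+^K$ such that, for all $i\ne j$ and all sets $\cS$ of at least two users,
\begin{align}
R_i&\le u,\label{P1}\\
\sum_{k\in\cS}R_k&\le t+p+(|\cS|-2)n_\Delta,\label{P2}\\
R_i+R_j&\le2\eta,\label{P3}\\
2R_i+R_j&\le t+p+\eta.\label{P4}
\end{align}

\begin{definition}
Consider any family of gains with $\rho=|h_d|^2\to\infty$ for which the limits
\[
\alpha=\lim\frac{n_c}{\log\rho},\qquad
\beta=\lim\frac{n_r}{\log\rho},\qquad
\delta=\lim\frac{n_\Delta}{\log\rho}
\]
exist and are finite. The family has GDOF region $\mathcal D$ if both $\cC/\log\rho$ and $\Cmod/\log\rho$ converge to $\mathcal D$ in Hausdorff distance. The per-user GDOF is the largest $d$ with $(d,\dots,d)\in\mathcal D$.
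\end{definition}

If $\alpha\ne1$, then $\delta=\max\{1,\alpha\}$. If $\alpha=1$, then $\delta$ can be any number in $[0,1]$. We call $\{\alpha=\delta=1,\ \beta<1\}$ the \emph{critical segment}.

\begin{theorem}
\label{Main}
For every $K\ge2$ and every family of gains whose exponents are not on the critical segment, the GDOF region of the symmetric IC-SCR is
\[
\mathcal D=\cP(1,\alpha,\beta,\delta).
\]
\end{theorem}

Setting all rates equal gives the following per-user values. We abbreviate $\bar\alpha=\max\{1,\alpha\}$ and $\tau=1+(\beta+\delta-1)^+$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cll}
\toprule
Region & Exponents & $d$\\
\midrule
1 & $\alpha\ne1$, $\beta\ge\bar\alpha$ & $\bar\alpha+(\beta-\bar\alpha)/K$\\
2 & $\alpha\le\beta<1$ & $1$\\
3 & $\beta<\alpha<1$ & $\min\{\max\{\alpha,1+\beta-\alpha\},\,1-(\alpha-\beta)/2\}$\\
4 & $1\le\beta<\alpha$ & $\beta$\\
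5 & $\beta<1<\alpha$ & $\min\{1,(\alpha+\beta)/2\}$\\
6 & $\alpha=1\le\beta$ & $\delta+(\beta-\delta)/K$\\
7 & $\alpha=1$, $\beta<1$, $\delta<1$ & $\min\{\tau/2,\,(\tau+(K-2)\delta)/K\}$\\
\bottomrule
\end{tabular}
\end{center}

For $K=2$ and $\alpha\ne1$, these values strictly exceed those listed in \cite{CS10} in three regimes:\footnote{We compare with the nine-region list that follows Theorem 1 of \cite{CS10}. The closed form printed in that theorem disagrees with the list for $\alpha\le1$. At $(\alpha,\beta)=(1/4,1/2)$, for instance, it gives $5/4$, which is above the single-user bound.}
\begin{itemize}
\item $\beta>\max\{1,\alpha\}$. At $(\alpha,\beta)=(1/2,2)$, $d$ rises from $1$ to $3/2$.
\item $1<\alpha<2$ and $0<\beta<1$. At $(3/2,1/2)$, it rises from $3/4$ to $1$.
\item $2/3<\alpha<1$ and $0<\beta<2\alpha-1$. At $(4/5,2/5)$, it rises from $3/5$ to $4/5$.
\end{itemize}
The upper bounds of \cite{CS10} assume a linear relay and do not apply to (\ref{relay}). Region 3 with $K=2$ contains the regime left open in \cite{DRDT}.

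Theorem \ref{Main} follows from a bound at finite gains. We assign the channel a type according to which of $|h_c|,|h_d|,|h_\Delta|$ is smallest, breaking ties arbitrarily, and define $h$ and $g$ as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Type & Smallest gain & $h$ & $g$\\
\midrule
W (weak interference) & $h_c$ & $h_d$ & $h_c/h_d$\\
S (strong interference) & $h_d$ & $h_c$ & $h_d/h_c$\\
E (nearly equal gains) & $h_\Delta$ & $h_c$ & $h_\Delta/h_c$\\
\bottomrule
\end{tabular}
\end{center}
In each case $h\neq0$ and $|g|\le1$. Let
\[
m=\log\max\{1,|h|^2\},\qquad s=\log|g|^{-2}\in[0,\infty],\qquad
\nu=\frac{(m-n_r)^+}{\max\{s,1\}} .
\]
For a set $\mathcal A$ of rate vectors, write $\mathcal A\ominus c=\{(R-c\mathbf 1)^+:R\in\mathcal A\}$.

\begin{theorem}
\label{Gap}
For every $K\ge2$ and all gains with $h_d\ne0$,
\[
\cC\ominus9\subseteq\cP
\qquad\text{and}\qquad
\cP\ominus\gamma\subseteq\Cmod,
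\qquad\text{where }\gamma=4(\nu+3)(\log K+7).
\]
\end{theorem}

If $\alpha\ne1$ or $\delta<1$, then $\nu$ stays bounded as $\rho\to\infty$ (Section \ref{Limit}), and so does the gap. If the relay link is the strongest link, then $\nu=0$. The next theorem explains why the critical segment is excluded.

\begin{theorem}
\label{Segment}
Let $\beta<1$ and $h_c=\zeta h_d$ for a fixed $\zeta\in\mathbb C\setminus\{0,1\}$.
\begin{itemize}
\item[(i)] For every such $\zeta$ if $K=2$, and for Lebesgue-almost every $\zeta$ if $K\ge3$,
\[
\mathcal D=\cP(1,1,\beta,1)=\{d\in\mathbb R_+^K:\ d_i\le1,\ d_i+d_j\le1+\beta\text{ for }i\ne j\}.
\]
\item[(ii)] If $K\ge3$ and $\zeta\in\mathbb Q$, then
\[
\limsup_{\rho\to\infty}\ \max_{R\in\cC}\frac{R_1+\dots+R_K}{\log\rho}<\frac{K(1+\beta)}2 .
\]
\end{itemize}
\end{theorem}

Theorem \ref{Segment} is proved in Appendix \ref{AppSeg}. The scheme behind Theorems \ref{Main} and \ref{Gap} divides the received levels into three parts.
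\begin{itemize}
\item On the lowest levels the relay neutralizes all interference.
\item On the middle levels the sources align their interference with nested digit codes.
\item The levels that only the relay can reach are shared among the users.
\end{itemize}

\section{Converse to Theorem \ref{Main}}
\label{Converse}

The \emph{weight} of an inequality is the sum of the coefficients on its left side. Thus (\ref{P1})--(\ref{P4}) have weights $1$, $|\cS|$, $2$ and $3$.

\begin{theorem}
\label{UB}
Every $R\in\cC$ satisfies (\ref{P1})--(\ref{P4}) with each right side increased by $7$ times the weight.
\end{theorem}

The proof is given in Appendix \ref{AppUB}. The next lemma turns slack of this kind into a gap per user. Its hypothesis holds for the levels of every channel, because $|h_d|\le2\max\{|h_c|,|h_\Delta|\}$.

\begin{lemma}
\label{Slack}
Let the levels be nonnegative with $n_d\le\max\{n_c,n_\Delta\}+2$. If $R\ge0$ satisfies (\ref{P1})--(\ref{P4}) with each right side increased by $c\ge0$ times the weight, then $R'=(R-(c+2)\mathbf1)^+\in\cP$.
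\end{lemma}

\begin{proof}
Since $n_\Delta\le p+n_c$, we have $u-2\le p+\eta$. Hence $R'_i\le(u-2)^+\le\min\{u,t,p+\eta\}$. Together with $p\le\eta$, this gives every inequality in which at most one rate $R'_k$ is positive. An inequality in which all the rates $R'_k$ are positive holds by assumption. The remaining instances of (\ref{P2}) follow from (\ref{P2}) for the subset of users with $R'_k>0$.
\end{proof}

Theorem \ref{UB} and Lemma \ref{Slack} give $\cC\ominus9\subseteq\cP$.

Changing each level by at most $\epsilon$ changes each right side by at most $3\epsilon$ times the weight. The vector $(1,\alpha,\beta,\delta)\log\rho$ also satisfies the hypothesis of Lemma \ref{Slack}, and $\cP$ scales linearly with the levels. Applying the lemma in both directions gives
\begin{equation}
\label{Plimit}
\cP(n_d,n_c,n_r,n_\Delta)/\log\rho\ \longrightarrow\ \cP(1,\alpha,\beta,\delta).
\end{equation}
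This proves the GDOF converse for all exponents, including those on the critical segment.

\section{Achievability Proof for Theorem \ref{Main}}
\label{Ach}

We prove $\cP\ominus\gamma\subseteq\Cmod$. By the triangle inequality, the two largest of $|h_d|,|h_c|,|h_\Delta|$ are within a factor $2$ of each other. One of them is $|h|$. Replace the level of the other by $m$, and call the resulting polytope $\bar\cP$. Its levels are $n_r$ and
\begin{equation}
\label{ideal}
(n_d,n_c,n_\Delta)=
\begin{cases}
(m,\ (m-s)^+,\ m)&\text{in type W},\\
((m-s)^+,\ m,\ m)&\text{in type S},\\
(m,\ m,\ (m-s)^+)&\text{in type E}.
\end{cases}
\end{equation}
Only one level has changed, and by at most $2$. Each right side therefore changes by at most twice its weight, and Lemma \ref{Slack} gives
\begin{equation}
\label{four}
\cP\ominus4\subseteq\bar\cP .
\end{equation}
Until Section \ref{Limit}, the levels and the quantities $u,t,p,\eta$ are those of $\bar\cP$.

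\subsection{Two Tools}

The first lemma shows that the map (\ref{relay}) lets each source control an additive share of the relay signal.

\begin{lemma}
\label{Share}
Let $|A_k|\le1/2$ and $|B_k|\le1/(3K)$, and let source $k$ send $X_k=\mu(\lfloor A_k/\mu\rceil+B_k)$. Then $|X_k|\le1$, and under (\ref{relay})
\[
Y_k=h_\Delta A_k+\sum_{j=1}^K(h_cA_j+h_rB_j)+E_k+Z_k,\qquad |E_k|\le\tfrac12 ,
\]
where $E_k$ is a function of the $A_j$ and $B_j$.
\end{lemma}

\begin{proof}
The number $\sum_jX_j/\mu$ is a Gaussian integer plus $\sum_jB_j$, and $|\sum_jB_j|\le1/3$. Hence $X_r=\sum_jB_j$. Also $|X_k-A_k|\le\mu(1/\sqrt2+1/6)\le\mu\le1/4$. This gives $|X_k|\le1$ and $|E_k|\le K\mu\max\{|h_d|,|h_c|\}\le1/2$.
\end{proof}

The share $B_k$ sits in digits of $X_k$ that are below the noise at the receivers. The relay can read them because it knows the signals themselves.

The second lemma is the argument of Ozarow and Wyner \cite{OW}.

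\begin{lemma}
\label{Dist}
Let $T$ take finitely many complex values, at mutual distance at least $1/2$. Let $Y=T+E+Z$, where $|E|\le1$ and $Z\sim\mathcal{CN}(0,1)$ is independent of $(T,E)$. Then $H(T|Y)\le7$.
\end{lemma}

\begin{proof}
Let $D$ be independent of everything else and uniform on the disc $|D|<1/4$. Then
\[
H(T|Y)+\log\frac\pi{16}=h(T+D|Y)\le\log\big(\pi e\,\mathbb E|D-E-Z|^2\big)\le\log\big(\pi e(2+\tfrac1{32})\big).
\]
The claim follows from $16e(2+\frac1{32})<2^7$.
\end{proof}

Suppose the sources draw independent finite-valued symbols $M_k$, and that $M_k$ is a function of such a point $T_k$ at receiver $k$. Random coding with single-user decoding then achieves the rates
\begin{equation}
\label{TIN}
I(M_k;Y_k)\ge H(M_k)-7,\qquad k=1,\dots,K.
\end{equation}

\subsection{Signal Layers}

Define
\[
f=\begin{cases}\min\{m,n_r\}&\text{in types W and S},\\ (\min\{m,n_r\}-s)^+&\text{in type E},\end{cases}
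\qquad L=m-f,\qquad b=(n_r-m)^+ .
\]
In every type, $L\le(m-n_r)^++s$.

A \emph{layer} is an interval $[y,y']$ of levels together with a complex multiplier of modulus $2^{y/2}$. Its width is $y'-y$. We use a \emph{clean layer} $[0,f]$ with multiplier $1$, and a \emph{shared layer} $[m,m+b]$ with multiplier $2^{m/2}$.

If $s<1$, these are the only layers. If $s\ge1$, write $L=\kappa s+w$ with an integer $\kappa\ge0$ and $0\le w<s$. For $s=\infty$ this means $\kappa=0$ and $w=L$, and we read $0\cdot\infty=0$ and $g^0=1$. Note that $\kappa\le\nu+1$. We fill $[f,m]$ with two interleaved \emph{chains} of layers.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccccc}
\toprule
Chain & Length $\ell$ & Width & Layer $i$, $0\le i<\ell$ & Multiplier\\
\midrule
1 & $\kappa+1$ & $w$ & $[m-is-w,\ m-is]$ & $g^i2^{(m-w)/2}$\\
2 & $\kappa$ & $s-w$ & $[m-(i+1)s,\ m-is-w]$ & $g^i2^{(m-s)/2}$\\
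\bottomrule
\end{tabular}
\end{center}
Multiplication by $g$ carries each multiplier exactly to the next one in its chain. This is why no arithmetic condition on $g$ is needed.

Let $G=64K$. A \emph{digit} of the layer $[y,y']$ is a Gaussian integer whose real and imaginary parts lie in $\{0,\dots,q-1\}$, where $q=\max\{1,\lfloor2^{(y'-y)/2}/G\rfloor\}$. Since $\max\{1,\lfloor x\rfloor\}\ge x/2$,
\begin{equation}
\label{bits}
\log q^2\ge(y'-y)-2(\log K+7).
\end{equation}

Suppose that each layer below a level $y$ holds a Gaussian integer whose real and imaginary parts have modulus at most $a(q-1)$. Then
\begin{equation}
\label{geom}
\Big|\sum\text{multiplier}\times\text{integer}\Big|\le3a\,2^{y/2}/G .
\end{equation}
Indeed, a layer with top $y'$ contributes at most $\sqrt2\,a2^{y'/2}/G$. It contributes nothing unless $q\ge2$, and in that case its width is at least $2$. The sum is thus bounded by a geometric series of ratio $1/2$.

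\subsection{Interference Neutralization}

Each source chooses a digit for every layer. Let $V_k$ be the clean digit of source $k$, and let $U_k$ be its shared digit times $2^{m/2}$. Only one source, which may be any of them, uses the shared layer. The others set $U_k=0$.

On a chain of length $\ell$, let $\xi_k=(\xi_k[0],\dots,\xi_k[\ell-1])$ be the digits of source $k$, and define the shift
\[
J\xi_k=(0,\xi_k[0],\dots,\xi_k[\ell-2]).
\]
Let $F_k$ be the sum, over both chains, of the digits $\xi_k[i]$ times their multipliers. Let $F_k'$ be the same sum with $J\xi_k$ in place of $\xi_k$. Both are zero if there are no chains.

Put $\varepsilon_k=F'_k-gF_k$. This is $-g$ times the contribution of the last layers of the chains, which lie below level $f+s$. It vanishes if $g=0$. Also $F_k=0$ if $m=0$, and $U_k=0$ if $b=0$. So (\ref{geom}) gives
\begin{equation}
\label{sizes}
|F_k|\le\frac{3|h|}G,\qquad |U_k|\le\frac{3|h_r|}G,\qquad |V_k|,\,|\varepsilon_k|\le\frac{3\cdot2^{f/2}}G .
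\end{equation}

Assume first that $f>0$. Then $|h|^2=2^m$ and $|h_r|^2=2^{n_r}$, and
\begin{equation}
\label{floor}
2^{f/2}\le|h_r|,\qquad 2^{f/2}\le2|h_\Delta|,\qquad 2^{f/2}|h_c|\le2|h_\Delta||h_r| .
\end{equation}
In types W and S this holds because $2^{f/2}=\min\{|h|,|h_r|\}$ and $|h_c|\le|h|\le2|h_\Delta|$. In type E it holds because $2^{f/2}=|h_\Delta/h_c|\min\{|h_c|,|h_r|\}$. Choose
\begin{align*}
A_k&=\frac{F_k}h+\frac{V_k-\varepsilon_k}{h_\Delta},&
h_rB_k&=U_k+\varepsilon_k-\frac{h_c}{h_\Delta}(V_k-\varepsilon_k)&&\text{in type W},\\
A_k&=\frac{F_k}h+\frac{V_k+\varepsilon_k}{h_\Delta},&
h_rB_k&=U_k-\frac{h_c}{h_\Delta}(V_k+\varepsilon_k)&&\text{in types S and E}.
\end{align*}
By (\ref{sizes}) and (\ref{floor}), $|A_k|\le15/G$ and $|B_k|\le18/G$, so Lemma \ref{Share} applies. Substitution gives
\[
(h_\Delta A_k,\ h_cA_k+h_rB_k)=
\begin{cases}
(F_k-F'_k+V_k,\ F'_k+U_k)&\text{in type W},\\
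(F'_k-F_k+V_k,\ F_k+U_k)&\text{in type S},\\
(F'_k+V_k,\ F_k+U_k)&\text{in type E}.
\end{cases}
\]

If $f=0$, then $V_k=0$. We take $A_k=F_k/h$ and $h_rB_k=U_k$, with $B_k=0$ when $U_k=0$. Lemma \ref{Share} again applies. The last display now holds with $gF_k$ in place of $F'_k$, which changes each received signal by at most $3K/G<1/2$.

In both cases $Y_k=T_k+E_k+Z_k$ with $|E_k|\le1$, where $T_k$ is a sum of multipliers times Gaussian integers. These integers are $V_k$ on the clean layer, the one shared digit on the shared layer, and, on each chain, the entries of
\begin{equation}
\label{chain}
\xi_k+J\sum_{j\ne k}\xi_j\ \ \text{(W)},\qquad
J\xi_k+\sum_{j\ne k}\xi_j\ \ \text{(S)},\qquad
J\xi_k+\sum_{j=1}^K\xi_j\ \ \text{(E)}.
\end{equation}
Their real and imaginary parts lie in $\{0,\dots,(K+1)(q-1)\}$.

Take two different collections of such integers, and let $[y,y']$ be the highest layer on which they differ. By (\ref{geom}), the two values of $T_k$ differ by at least $2^{y/2}(1-3(K+1)/G)\ge1/2$. Thus $T_k$ determines all these integers, and Lemma \ref{Dist} applies to it.

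\subsection{Interference Alignment on a Chain}

It remains to restrict the digits so that (\ref{chain}) determines $\xi_k$. We single out one user as the \emph{leader}. A chain \emph{supports} $(c_1,c_2)$ if this can be done with $2c_1$ free symbols from $\{0,\dots,q-1\}$ for the leader and $2c_2$ for each other user. Every chain supports $(0,0)$.

Identify $\mathbb C^\ell$ with $\mathbb R^{2\ell}$. Let $\e_i$ and $\e'_i$ be the real and imaginary unit vectors of layer $i$.

\begin{lemma}
\label{Nested}
Let $\ell\ge2$, and let $(c_1,c_2)$ be $(\ell-1,1)$ or $(\ell/2,\ell/2)$. There are subspaces $\cV_2\subseteq\cV_1$ of $\mathbb R^{2\ell}$, where $\cV_i$ is spanned by $2c_i$ nonzero $0/1$ vectors with disjoint supports, such that
\[
\cV_1+J\cV_2=J\cV_1+\cV_2=\mathbb R^{2\ell}.
\]
Both sums are direct, and $J$ is injective on $\cV_1$.
\end{lemma}

\begin{proof}
The last sentence follows from the displayed identities by counting dimensions, since $c_1+c_2=\ell$.

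For $(\ell/2,\ell/2)$ take $\cV_1=\cV_2=\cV$. If $\ell$ is even, let $\cV$ be spanned by $\e_i,\e'_i$ with $i$ even. Then $J\cV$ is spanned by those with $i$ odd. If $\ell$ is odd, let $\cV$ be spanned by $\e_i,\e'_i$ for even $i\le\ell-3$, and by $\e_{\ell-2}+\e'_{\ell-1}$. Then $J\cV$ is spanned by $\e_i,\e'_i$ for odd $i\le\ell-2$, and by $\e_{\ell-1}$. The sum $\cV+J\cV$ therefore also contains $\e'_{\ell-1}$.

For $(\ell-1,1)$ we may assume $\ell\ge3$. Let $\cV_2$ be spanned by $\e_0,\e'_0$. Let $\cV_1$ be spanned by
\[
\e_0,\qquad \e_1+\e_{\ell-1},\qquad \e_i\ \ (2\le i\le\ell-2)
\]
and their primed copies. Then $J\cV_2$ is spanned by $\e_1,\e'_1$, and $J\cV_1$ by all $\e_i,\e'_i$ with $i\ge1$. Both identities follow.
\end{proof}

\begin{lemma}
\label{Codes}
A chain of length $\ell\ge1$ supports the following pairs.
\begin{itemize}
\item Type W: $(\ell,0)$; also $(1,1)$ if $\ell\le2$; also $(\ell-1,2)$ and $(\frac{\ell+1}2,\frac{\ell+1}2)$ if $\ell\ge3$.
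\item Type S: $(\ell-1,1)$ and $(\frac\ell2,\frac\ell2)$ if $\ell\ge2$.
\item Type E: $(\ell,0)$; also $(\frac\ell2,\frac\ell2)$ if $\ell\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
For $(\ell,0)$ only the leader uses the chain, and both $I$ and $I+J$ are invertible. For $(1,1)$ in type W, every source uses only the last layer, which $J$ annihilates.

For the other pairs we use Lemma \ref{Nested}. The leader takes its free symbols as the coefficients of the spanning vectors of $\cV_1$. The other users do the same with $\cV_2$. The supports are disjoint, so every entry is a valid digit. The sum $\sum_{j\ne k}\xi_j$ lies in $\cV_2$ at the leader's receiver. It lies in $\cV_1$ at every other receiver, because $\cV_2\subseteq\cV_1$.

In type S, directness of the sums gives $J\xi_k$, and injectivity gives $\xi_k$. The same holds in type E, where $\sum_j\xi_j\in\cV$.

In type W, use Lemma \ref{Nested} with length $\ell-1$ on the first $\ell-1$ layers, and give every user a free digit on the last layer. The first $\ell-1$ entries of (\ref{chain}) determine the first $\ell-1$ entries of both $\xi_k$ and $\sum_{j\ne k}\xi_j$. Subtracting $\sum_{j\ne k}\xi_j[\ell-2]$ from the last entry gives $\xi_k[\ell-1]$.
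\end{proof}

\subsection{Achievable Rates}

Call $w(c_1,c_2)+(s-w)(c'_1,c'_2)$ an \emph{available pair} if chain 1 supports $(c_1,c_2)$ and chain 2 supports $(c_1',c_2')$. An absent chain contributes zero. A \emph{nominal rate vector} is the sum of three parts:
\begin{itemize}
\item $f$ for every user;
\item $b$ for one user;
\item $x$ for a leader and $y$ for every other user, where $(x,y)$ is an available pair.
\end{itemize}
Let $\cQ$ be the set of nonnegative vectors dominated by a convex combination of nominal rate vectors.

Choose all free symbols independently and uniformly, and let $M_k$ collect those of user $k$. They amount to at most $2\nu+5$ complex digits, and to at most $2$ if $s<1$. By (\ref{TIN}), (\ref{bits}) and time sharing,
\begin{equation}
\label{Qach}
\cQ\ominus\gamma_0\subseteq\Cmod,\qquad
\gamma_0=\begin{cases}(4\nu+10)(\log K+7)+7&\text{if }s\ge1,\\ 4(\log K+7)+7&\text{if }s<1.\end{cases}
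\end{equation}
The relay map is the same throughout the time sharing.

By (\ref{ideal}), $u\le t=m+b$ and $p\le n_\Delta\le m$. Applying (\ref{P1}) or (\ref{P2}) to the users with $R_k>m$ gives
\begin{equation}
\label{top}
\sum_k(R_k-m)^+\le b\qquad\text{for all }R\in\bar\cP.
\end{equation}
Since $m=f+L$, this implies $\bar\cP\ominus L\subseteq\cQ$. If $s<1$, then $L\le\nu+1$. By (\ref{four}) and (\ref{Qach}), the total loss is then at most $4+L+\gamma_0\le\gamma$, as required.

If $s\ge1$, then $4+\gamma_0\le\gamma$, so it suffices to prove $\bar\cP\subseteq\cQ$. The next four subsections do this. Fix $R\in\bar\cP$, order the users so that $R_1\ge\dots\ge R_K$, and put $x_k=(R_k-f)^+$. If $(x_1,x_2)$ is dominated by a convex combination of available pairs, then $R\in\cQ$.

\subsection{Strong Relay (Region 1)}

Let the type be W or S, with $n_r\ge m$. Then $L=0$, and (\ref{top}) gives $R\in\cQ$.

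\subsection{Weak Interference (Regions 2 and 3)}

Let the type be W, with $n_r<m$. Then $f=n_r$ and $u=t=f+L$, so $x_1\le L$. If $\kappa=0$, the pair $(L,L)$ is available and we are done.

If $\kappa\ge1$, then $n_c=f+L-s$, $p=f+s$ and $\eta=f+M$, where $M=\max\{s,L-s\}$. Hence
\[
x_1\le L,\qquad x_1+x_2\le\min\{L+s,2M\},\qquad 2x_1+x_2\le L+s+M .
\]
For $x_2>0$ these are (\ref{P1})--(\ref{P4}). For $x_2=0$ they follow from $x_1\le L$. The table lists the dominant corners of this polygon in the half-plane $x_1\ge x_2$. Each corner equals $w$ times the pair for chain 1 plus $s-w$ times the pair for chain 2.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc}
\toprule
$\kappa$ & Corner & Chain 1 & Chain 2\\
\midrule
$1$ & $(L,2s-L)$ & $(2,0)$ & $(1,1)$\\
$1$ & $(s,s)$ & $(1,1)$ & $(1,1)$\\
$\ge2$ & $(L,0)$ & $(\kappa+1,0)$ & $(\kappa,0)$\\
$2$ & $(2s,2L-4s)$ & $(2,2)$ & $(2,0)$\\
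$2$ & $(L-s,L-s)$ & $(2,2)$ & $(1,1)$\\
$\ge3$ & $(L-s,2s)$ & $(\kappa,2)$ & $(\kappa-1,2)$\\
$\ge3$ & $(\frac{L+s}2,\frac{L+s}2)$ & $(\frac{\kappa+2}2,\frac{\kappa+2}2)$ & $(\frac{\kappa+1}2,\frac{\kappa+1}2)$\\
\bottomrule
\end{tabular}
\end{center}
By Lemma \ref{Codes} all these corners are available, so $R\in\cQ$.

\subsection{Strong Interference (Regions 4 and 5)}

Let the type be S, with $n_r<m$. Then $p=f=n_r$, $t=f+L$ and $u=f+(L-s)^+$. Hence
\[
x_1\le(L-s)^+,\qquad x_1+x_2\le L .
\]
If $\kappa=0$, then $x_1=0$. If $\kappa=1$, the pair $w(1,1)=(L-s,L-s)$ is available. If $\kappa\ge2$, the dominant corners in $x_1\ge x_2$ are $(L-s,s)$ and $(L/2,L/2)$. They result from using $(\ell-1,1)$, respectively $(\ell/2,\ell/2)$, on both chains. Thus $R\in\cQ$.

\subsection{Nearly Equal Gains (Regions 6 and 7)}

Let the type be E. Then $u=t=f+L+b$, $p=f$ and $n_\Delta=f+(L-s)^+$. Hence $x_1\le L+b$, and
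\begin{equation}
\label{Esum}
\sum_{k\in\cS}x_k\le L+b+(|\cS|-2)(L-s)^+\qquad(|\cS|\ge2).
\end{equation}
To see this, apply (\ref{P1}) or (\ref{P2}) to the users of $\cS$ with $x_k>0$.

The pair $(L,0)$ is always available. If $L\le s$, then $\sum_kx_k\le L+b$, and time sharing gives $R\in\cQ$.

Now let $L>s$. Then $b=0$, because $b>0$ would give $L=\min\{m,s\}$. Put $c=\min\{L-s,L/2\}$. The pair $(L-c,c)$ is available. For $\kappa=1$ it equals $w(1,1)+(s-w)(1,0)$, and for $\kappa\ge2$ it equals $(L/2,L/2)$.

If $x_2\le c$, then $x_1+x_2\le L$ shows that $(x_1,x_2)$ is dominated by a point between $(L,0)$ and $(L-c,c)$.

If $x_2>c$, then $c<L/2$, so $c=L-s$. Taking $\cS=\{k:x_k>c\}$ in (\ref{Esum}) gives $\sum_k(x_k-c)^+\le L-2c$. Hence $x$ is dominated by a convex combination of the permutations of $(L-c,c,\dots,c)$.

In both cases $R\in\cQ$. This completes the proof of Theorem \ref{Gap}.

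\subsection{From Rates to GDOF}
\label{Limit}

Suppose that $\alpha\ne1$ or $\delta<1$. The smallest of the actual levels $n_d,n_c,n_\Delta$ is $(m-s)^+$, and $m$ is within $2$ of the largest. Therefore
\[
s\ge\big(\max\{1,\alpha\}-\min\{1,\alpha,\delta\}-o(1)\big)\log\rho .
\]
The limiting coefficient is positive and $m=O(\log\rho)$, so $\nu$ stays bounded.

If instead $\alpha=\delta=1\le\beta$, then $\nu\le(m-n_r)^+=o(\log\rho)$.

Thus $\gamma=o(\log\rho)$ off the critical segment, and Theorem \ref{Main} follows from Theorem \ref{Gap} and (\ref{Plimit}). \qed

\section{Conclusion}
\label{Conc}

Off one segment of exponents, four families of inequalities describe the GDOF region of the symmetric $K$-user IC with a cognitive relay. The region is the same whether the relay knows all messages or only applies a modulo map to the sum of the current symbols. On the segment, the answer for $K\ge3$ depends on the arithmetic of the gain ratio. We have not determined its value for rational ratios, and we have not treated channels with asymmetric gains.

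\appendix

\section{Proof of Theorem \ref{UB}}
\label{AppUB}

Fix a code of length $N$ for the message cognitive relay. In this appendix $X_k,X_r,Y_k,Z_k$ denote sequences of length $N$. We use the norm $\|V\|=(\frac1N\sum_i\mathbb E|V_i|^2)^{1/2}$, in which every input has norm at most $1$.

When bounding the rates of a set $\cS$ of users, we condition everything on the other messages $W_{\cS^c}$. Define
\[
\hb(V|T)=\tfrac1Nh(V|T,W_{\cS^c})-\log(\pi e),\qquad
\Ib(V;V'|T)=\tfrac1NI(V;V'|T,W_{\cS^c}).
\]
The signals of the users outside $\cS$ are then known, and we remove them from the outputs. Fano's inequality gives $R_k\le\Ib(W_k;Y_k)$ for $k\in\cS$, up to a vanishing term that we omit. The Gaussian maximum-entropy bound gives, for any function $\psi$,
\begin{equation}
\label{maxent}
\hb(V|T)\le\log\|V-\psi(T,W_{\cS^c})\|^2 .
\end{equation}

Let $\sigma=2^{n_r/2}=\max\{1,|h_r|\}$. Let $\theta=0$ if $n_c\le n_r$, and $\theta=h_\Delta/h_c$ otherwise. If $\|E\|\le c\sigma$ with $c\ge1$, then
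\begin{equation}
\label{est}
\|h_\Delta X_i-\theta(h_cX_i+E)\|\le c\,2^{p/2}.
\end{equation}
In the first case the left side is at most $|h_\Delta|\le2^{p/2}$. In the second case $|h_c|=2^{n_c/2}$, and the left side is at most $c\,2^{(n_\Delta+n_r-n_c)/2}$.

\subsection{The Single User Bound}

For $\cS=\{1\}$,
\[
R_1\le\hb(Y_1)\le\log\big(1+(|h_d|+|h_r|)^2\big)\le u+\log5 .
\]

\subsection{The Multiuser Sum Bound}

Let $i\ne j$ be in $\cS$. Given all messages except $W_i$, the output $Y_j$ determines $h_cX_i+E$, where $E=h_rX_r+Z_j$ and $\|E\|\le2\sigma$. Moreover,
\begin{equation}
\label{diff}
Y_i=Y_j+h_\Delta(X_i-X_j)+Z_i-Z_j .
\end{equation}
So (\ref{maxent}) and (\ref{est}) give
\begin{equation}
\label{last}
\hb(Y_i|Y_j,W_{\cS\setminus\{i\}})\le\log\big(2\cdot2^{p/2}+\sqrt2\big)^2\le p+4 .
\end{equation}

Take $\cS=\{1,\dots,k\}$ with $k\ge2$. By independence of the messages and the chain rule,
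\begin{align*}
\sum_{j=1}^kR_j
&\le\sum_{j=1}^k\Ib(W_j;Y_1,\dots,Y_j|W_{<j})
=\sum_{i=1}^k\sum_{j=i}^k\Ib(W_j;Y_i|Y_{<i},W_{<j})\\
&=\sum_{i=1}^k\Ib(W_i,\dots,W_k;Y_i|Y_{<i},W_{<i})
=\sum_{i=1}^k\hb(Y_i|Y_{<i},W_{<i}).
\end{align*}
The term $i=1$ is at most $t+\log(1+(k+1)^2)$. For $1<i<k$, (\ref{diff}) with $j=1$ bounds the term by $\log(|h_\Delta|^2+2)\le n_\Delta+\log3$. The term $i=k$ is at most $p+4$ by (\ref{last}). The additive constants total less than $7k$, which gives the claim for (\ref{P2}).

\subsection{The Weak Interference Bounds}

Take $\cS=\{1,2\}$. A genie provides $S_i=h_cX_i+\sigma Z'_i$, where the $Z'_i$ are new independent $\mathcal{CN}(0,1)$ sequences. Put $\Lambda_1=\hb(Y_2|W_2)$ and $\Lambda_2=\hb(Y_1|W_1)$.

The genie's noise is as strong as the relay signal. For this reason $S_1$ carries at most a constant more information about $W_1$ than receiver 2 has, whatever the relay does:
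\begin{align}
\Ib(W_1;S_1)&=\Ib(W_1;S_1|W_2)
\le\Ib(W_1;Y_2|W_2)+\Ib(W_1;S_1|Y_2,W_2)\nonumber\\
&\le\Lambda_1+\log\frac{\|\sigma Z'_1-h_rX_r-Z_2\|^2}{\sigma^2}
\le\Lambda_1+\log3 .\label{genie}
\end{align}
The last step uses the independence of $Z'_1$, $X_r$ and $Z_2$.

Next, $Y_1=h_\Delta X_1+h_c(X_1+X_2)+h_rX_r+Z_1$. By (\ref{maxent}) and (\ref{est}) with $c=1$,
\[
\hb(Y_1|S_1)\le\log\big(2^{p/2}+2|h_c|+|h_r|+1\big)^2\le\eta+\log25 .
\]
Given $W_1$, the sequence $S_1$ reveals only $Z'_1$, so $\hb(Y_1|S_1,W_1)=\Lambda_2$. Together with (\ref{genie}),
\[
R_1\le\Ib(W_1;S_1)+\Ib(W_1;Y_1|S_1)\le\Lambda_1-\Lambda_2+\eta+\log75 .
\]
By symmetry,
\begin{equation}
\label{R2}
R_2\le\Lambda_2-\Lambda_1+\eta+\log75 .
\end{equation}
Adding the two gives $R_1+R_2\le2\eta+14$, which is the claim for (\ref{P3}).

Finally, using (\ref{last}) in the second line,
\begin{align*}
R_1&\le\hb(Y_1)-\Lambda_2\le t+\log10-\Lambda_2,\\
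R_1&\le\Ib(W_1;Y_1,Y_2|W_2)=\Lambda_1+\hb(Y_1|Y_2,W_2)\le\Lambda_1+p+4 .
\end{align*}
Adding both to (\ref{R2}) gives $2R_1+R_2\le t+p+\eta+14$, which implies the claim for (\ref{P4}). \qed

\section{Proof of Theorem \ref{Segment}}
\label{AppSeg}

At the exponents $(1,1,\beta,1)$ we have $u=t=\eta=1$ and $p=\beta$. The inequalities $d_i\le1$ and $d_i+d_j\le1+\beta$ then imply all of (\ref{P1})--(\ref{P4}). The converse in part (i) was proved in Section \ref{Converse}.

\subsection{Almost Every Ratio}

By time sharing and symmetry, it suffices to achieve $(1,\beta,\dots,\beta)$ and $\frac{1+\beta}2\mathbf1$. For $K=2$ the second point is an average of permutations of the first.

Fix a small $\epsilon>0$. Let $V_k$ and $\xi_k$ be independent uniform Gaussian integers, with real and imaginary parts in $\{0,\dots,q_0-1\}$ and $\{0,\dots,q-1\}$ respectively. Here $q_0=\max\{1,\lfloor\rho^{\beta/2-\epsilon}\rfloor\}$, and $q$ is chosen below. Set
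\[
A_k=\frac{\xi_k}{4q}+\frac{V_k}{h_\Delta},\qquad h_rB_k=-\frac{h_c}{h_\Delta}V_k ,
\]
with $B_k=0$ when $V_k=0$. For large $\rho$, Lemma \ref{Share} applies and gives $Y_k=T_k+E_k+Z_k$ with
\[
T_k=\frac{h_d}{4q}\Big(\xi_k+\zeta\sum_{j\ne k}\xi_j\Big)+V_k .
\]
Suppose that distinct values of the pair $(\xi_k,\sum_{j\ne k}\xi_j)$ separate the first term by at least a positive constant times $\rho^{\beta/2+\epsilon}$. Then, for large $\rho$, $T_k$ has minimum distance at least $1$ and determines $(\xi_k,V_k)$. So (\ref{TIN}) applies.

For the first point, set $\xi_k=0$ for $k\ge2$ and take $q=\lfloor\rho^{(1-\beta)/2-\epsilon}\rfloor$. The separation is at least $\min\{1,|\zeta|\}\rho^{\beta/2+\epsilon}/4$. Letting $\epsilon\to0$ gives $(1,\beta,\dots,\beta)$ for every $\zeta\ne0,1$.

For the second point we use real interference alignment \cite{EO,MGMK}. For almost every $\zeta$ and every $\epsilon>0$, there is $c>0$ such that
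\begin{equation}
\label{dioph}
|a+\zeta a'|\ge c\max\{1,|a'|\}^{-1-\epsilon}
\end{equation}
for all Gaussian integers $(a,a')\ne(0,0)$. To see this, fix a disc and $a'\ne0$. The $\zeta$ in the disc with $|a+\zeta a'|<|a'|^{-1-\epsilon}$ for some $a$ are covered by $O(|a'|^2)$ discs of radius $|a'|^{-2-\epsilon}$. Their measure is $O(|a'|^{-2-2\epsilon})$, which is summable over $a'$. The Borel--Cantelli lemma, applied for countably many $\epsilon$ and discs, gives (\ref{dioph}) once the Gaussian rationals are removed.

Now let all users send $\xi_k$, with $q=\lfloor\rho^{(1-\beta)/4-\epsilon}\rfloor$. By (\ref{dioph}), the separation is at least a constant times $\rho^{1/2}q^{-2-\epsilon}\ge\rho^{\beta/2+\epsilon}$. Each user achieves at least $(1+\beta)/2-4\epsilon$ GDOF. Letting $\epsilon\to0$ proves (i).

\subsection{Rational Ratios}

We use the following theorem of Etkin and Ordentlich \cite{EO}. For a real scalar Gaussian IC with $K\ge3$ users whose gains are all fixed nonzero rationals, the sum capacity $C_\Sigma(P)$ at signal-to-noise ratio $P$ satisfies
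\[
D_0:=\limsup_{P\to\infty}\frac{C_\Sigma(P)}{\frac12\log P}<\frac K2 .
\]

Use the notation of Appendix \ref{AppUB} with $\cS=\{1,\dots,K\}$, and let
\[
\tilde Y_k=h_dX_k+h_c\sum_{j\ne k}X_j+\sigma Z'_k .
\]
Since $\hb(Y_k|\tilde Y_k,W_k)\ge0$ and $\|Y_k-\tilde Y_k\|^2\le3\sigma^2$,
\[
R_k\le\Ib(W_k;\tilde Y_k)+\hb(Y_k|\tilde Y_k)\le\Ib(X_k;\tilde Y_k)+n_r+\log3 .
\]
The outputs $\tilde Y_k$ form an IC without a relay. On it the rates $\Ib(X_k;\tilde Y_k)$ are simultaneously achievable, by random coding over blocks of $N$ symbols with single-user decoding. After division by $h_d$, each use of this IC is two uses of the real IC with gains $1$ and $\zeta$, at $P=\rho/\sigma^2=\rho^{1-\beta+o(1)}$. Hence
\[
\sum_kR_k\le2C_\Sigma(P)+K(n_r+\log3)\le\big((1-\beta)D_0+K\beta+o(1)\big)\log\rho .
\]
Since $\beta<1$ and $D_0<K/2$, this proves (ii). \qed

\end{document}
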